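# Convergence Rates of Ordinal Comparison under Arbitrary Couplings of the Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that ordinal comparison selects a bad design decays at a rate that depends on how the simulations are coupled. We ask how large this rate can be when only the law of each output trajectory is prescribed and one coupling must serve for all simulation times. The outputs are assumed to satisfy a sample-path large deviation principle with a convex rate function, as do finite irreducible Markov chains and i.i.d. sums with finite moment generating function. For selecting the best design, the answer, apart from a case of tangency, is the level at which its large deviation quantiles are first overtaken by those of another design. When finite, this rate is attained by a scheme in which each design uses only its own law, a target rate, and a shared random element. For two i.i.d. designs that are not stochastically ordered, the scheme strictly improves on common random numbers unless one law is a nondecreasing affine image of the other, whereas no nonanticipating coupling improves on them. For selecting one of several good designs, we give variational bounds that coincide generically, and we show that not knowing the simulation time can then be costly.

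**Key Words.** Ordinal optimization, simulation, coupling, common random numbers, large deviations.

## 1. Introduction

This paper concerns a limit on simulation planning: the fastest convergence of ordinal comparison that can be obtained by making the simulations of different designs dependent. By ordinal comparison, we mean selecting the design with the largest sample performance. By a coupling, we mean any joint law of the output trajectories under which each trajectory, viewed alone, is a correct simulation of its design.

Dai (Ref. 1) introduced an indicator process that records whether the observed best design is good, and proved that it converges exponentially for regenerative and i.i.d. outputs. He also showed that reducing the variance of a difference need not improve a comparison, and he closed by asking how a simulation should be designed to maximize the probability of correct selection. Glasserman and Vakili (Ref. 2) had shown that association helps in comparing Markov chains. Dai and Chen (Ref. 3) found that, in their setting, common random numbers (CRN) maximize the rate. Much of the later work optimizes the allocation of samples instead (Ref. 4).

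CRN match the outputs step by step. A general coupling may match whole trajectories, so that a rare excursion of one design is accompanied by a suitable excursion of another. What is the best rate over all such couplings?

For two designs and a simulation time $t$ fixed in advance, the answer is essentially known. The smallest error probability follows from the bounds of Makarov and Rüschendorf (Refs. 5–6). Yu (Ref. 7) found its exponent for product measures and general additive costs, under a continuity condition. Aubrun and Nechita (Ref. 8) and Fritz (Ref. 9) gave conditions for stochastic dominance of sums, under which the smallest error probability vanishes for large $t$. In these results the coupling changes with $t$, so they do not produce an indicator process.

For whole trajectories, Jaffe and Raban (Ref. 10) studied whether one process can be made to dominate another eventually. Here eventual domination is automatic, and the issue is its speed. The nearest analogues concern equality rather than order: the maximal coupling of Goldstein (Ref. 11), and the coupling by Li and Anantharam (Ref. 12) of Brownian motions from all starting points, which is pairwise optimal up to a constant factor.

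Under the large deviation assumption (A1) below, we prove the following.

* For each target rate $R$ there is one scheme, valid for all designs and all times, that orders at rate at least $R$ every pair whose level curves (Section 2) do not meet below level $R$. Apart from tangencies, no coupling orders any other pair that fast, even if $t$ is known. This determines the best rate for selecting the best design (Theorem 4.2 and Corollary 4.1).
* For selecting one of the $M$ best designs, the best rate lies between two variational bounds that generically coincide (Theorem 4.3).
* For two i.i.d. designs that are not stochastically ordered, CRN have the best rate among nonanticipating couplings. Our scheme is strictly faster, except for affinely related laws (Theorem 5.1).
* There are i.i.d. examples in which no coupling serves all pairs within a given factor of their own best rates (Theorem 5.2). There is one with $M=2$ in which the best rate is infinite if $t$ is known and finite otherwise (Theorem 5.3).

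The couplings look into the future and use the law of each design, including its mean. They show what dependence can achieve and are not offered as practical selection procedures.

Section 2 formulates the problem. Section 3 treats a fixed simulation time and collects estimates for whole trajectories. Section 4 constructs the couplings. Section 5 deals with i.i.d. outputs, and Section 6 lists open problems.

## 2. Problem Statement

Design $i$, $1\le i\le N$, has sample performance $L_i(t)=S_i(t)/t$ and true performance $J_i$, where $J_1>\cdots>J_N$. Fix $1\le M<N$, and call the first $M$ designs good and the others bad. The indicator process of Ref. 1 is

$$I_{M,N}(t)=\begin{cases}1,&\text{if }\max_{i\le M}S_i(t)\ge\max_{j>M}S_j(t),\\0,&\text{otherwise.}\end{cases}$$

The rate of a coupling is

$$\alpha=\liminf_{t\to\infty}\,-t^{-1}\log \text{Prob}[I_{M,N}(t)=0].$$

Limits of probabilities are taken along integer times. Let $\alpha^*$ be the supremum of $\alpha$ over all couplings.

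We omit the index when discussing one design, and we write $S^n(s)=S(ns)/n$. Every design is assumed to satisfy the following condition.

**(A1)** The process $S$ is continuous and $S(0)=0$. The paths $S^n$ satisfy the large deviation principle (LDP) in $C[0,1]$, with speed $n$ and good rate function $\int_0^1H(f'(s))\,ds$. This cost is infinite unless $f$ is absolutely continuous and $f(0)=0$. The function $H:\mathbb R\to[0,\infty]$ is convex, has compact level sets, and vanishes exactly at $J$.

By Mogulskii's theorem (Ref. 13, Section 5.1), (A1) holds for linearly interpolated sums of i.i.d. variables $X_t$ when $\Lambda(\lambda)=\log E[e^{\lambda X_1}]$ is finite for all $\lambda$. In that case, $H$ is the Legendre transform of $\Lambda$. It also holds for additive performance measures of irreducible finite-state Markov chains (Ref. 14).

Define the *level curve* $q$ of a design by

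$$[q(-r),q(r)]=\{x:H(x)\le r\},\qquad r\ge0.$$

The function $q$ is continuous and nondecreasing on $\mathbb R$ and concave on $[0,\infty)$, with $q(0)=J$. In the i.i.d. case,

$$q(r)=\inf_{\lambda>0}\frac{r+\Lambda(\lambda)}{\lambda},\qquad r>0. \tag{1}$$

For $i<j$, and with $\inf\emptyset=\infty$, put

$$\rho_{ij}=\inf\{|r|:q_i(r)\le q_j(r)\},\qquad \bar\rho_{ij}=\inf\{|r|:q_i(r)<q_j(r)\}.$$

Then $0<\rho_{ij}\le\bar\rho_{ij}$. The two numbers differ only in the case of tangency, where the curves first touch without crossing.

Tangency is exceptional. Indeed, adding a constant $c$ to $L_i$ adds $c$ to $q_i$, and $\bar\rho_{ij}(c)\le\rho_{ij}(c')$ for $c<c'$. The intervals $(\rho_{ij}(c),\bar\rho_{ij}(c))$ are therefore disjoint, so only countably many are nonempty.

## 3. General Cases

### 3.1. Fixed Simulation Time

By the contraction principle and the Jensen inequality, $L(t)$ satisfies the LDP with rate function $H$. Convexity then gives, for $r>0$,

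$$\liminf_{t\to\infty} t^{-1}\log\text{Prob}[L(t)>x]>-r,\qquad\text{if }x<q(r), \tag{2a}$$

$$\limsup_{t\to\infty} t^{-1}\log\text{Prob}[L(t)\ge x]<-r,\qquad\text{if }x>q(r). \tag{2b}$$

Symmetric statements hold for the lower tail. Hence the quantiles of $L(t)$ of orders $u_t(r)=1-e^{-rt}$ and $u_t(-r)=e^{-rt}$ converge to $q(r)$ and $q(-r)$.

The next proposition is our benchmark. For two i.i.d. designs, it is in substance contained in Refs. 5–7.

**Proposition 3.1.** Let $\Delta(r)=\max_{i\le M}q_i(r)-\max_{j>M}q_j(r)$.

(a) Suppose that $\Delta(r)<0$, where either $r>0$ or $M=1$. Then, for all large $t$, every coupling satisfies $\text{Prob}[I_{M,N}(t)=0]\ge e^{-|r|t}$.

(b) Suppose that $\Delta>0$ on $[-R,R]$. For a given $t$, generate $L_1(t),\dots,L_N(t)$ by inversion from one uniform variable $U$. If $t$ is large, then $\text{Prob}[I_{M,N}(t)=0]\le2e^{-Rt}$.

**Proof.** (a) Choose $j>M$ and $x$ with $\max_{i\le M}q_i(r)<x<q_j(r)$. If $r>0$, bound the error probability below by

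$$\text{Prob}[L_j(t)>x]-\sum_{i\le M}\text{Prob}[L_i(t)\ge x]$$

and apply (2). If $r<0$ and $M=1$, use $\text{Prob}[L_1(t)<x]-\text{Prob}[L_j(t)\le x]$ instead.

(b) Take nonzero points $-R=r_0<\cdots<r_k=R$ so close together that $\max_{i\le M}q_i(r_{l-1})>\max_{j>M}q_j(r_l)$ for every $l$. Quantile functions are monotone and converge at these points. Thus, for large $t$, no error occurs when $u_t(-R)\le U\le u_t(R)$. □

### 3.2. Whole Trajectories

For paths on $[0,\infty)$ and $R>0$, define

$$\|f\|=\sup_{s\ge0}\frac{|f(s)|}{1+s},\qquad K(R)=\Big\{f:\ f(0)=0,\ \int_0^\infty H(f'(s))\,ds\le R\Big\},$$

where the paths in $K(R)$ are locally absolutely continuous. This norm is standard in large deviations for queues (Ref. 15). We prove the facts that we need.

**Lemma 3.1.** Let $R,\epsilon>0$.

(a) $S(t)/t\to J$ a.s. Moreover, $f(s)/s\to J$ uniformly on $K(R)$, and $K(R)$ is compact.

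(b) For $f\in K(R)$, $\liminf_n n^{-1}\log\text{Prob}[\|S^n-f\|<\epsilon]>-R$.

(c) $\limsup_n n^{-1}\log\text{Prob}[\text{dist}(S^n,K(R))\ge\epsilon]<-R$.

**Proof.** The only path of zero cost is $Js$. Hence $\text{Prob}[\sup_{t\le k}|S(t)-Jt|\ge\epsilon k/8]$ decays exponentially in $k$. Summation gives constants $C,c>0$ such that

$$\text{Prob}[|S(t)-Jt|>\epsilon t/4\text{ for some }t\ge k]\le Ce^{-ck}. \tag{3}$$

This proves the a.s. convergence. For $f\in K(R)$, the Jensen inequality gives

$$q(-R/s)\le f(s)/s\le q(R/s), \tag{4}$$

which proves the uniform convergence.

By scaling, the LDP holds in $C[0,T]$ for every integer $T$. Its level set at $R$ consists of the restrictions of the paths in $K(R)$, since a path can be continued with slope $J$ at no cost. A diagonal argument and (4) now show that $K(R)$ is compact.

Choose $T$ so large that $|g(s)-Js|\le\epsilon s/4$ for $s\ge T$ and $g\in K(R)$, and that $cT\ge2R$. By (3), outside an event of probability $O(e^{-2Rn})$,

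$$\sup_{[0,T]}|S^n-g|<\epsilon\quad\text{implies}\quad\|S^n-g\|<\epsilon,\qquad g\in K(R).$$

It therefore suffices to prove (b) and (c) in $C[0,T]$. For small $\eta>0$, the open ball about $f$ contains $(1-\eta)f+\eta Js$, whose cost is at most $(1-\eta)R$. This proves (b). The paths at distance at least $\epsilon$ from the level set form a closed set, on which a good rate function has infimum greater than $R$. This proves (c). □

## 4. One Coupling for All Times

Fix a target rate $R>0$, and let $\tau$ be a positive integer random variable with

$$\text{Prob}[\tau>n]=e^{-Rn},\qquad n=0,1,\dots.$$

We shall arrange that, beyond a deterministic time, errors occur only before $\tau$. The tool is a representation theorem. It says that a design can be made to follow an almost arbitrary random path of $K(R)$, magnified by $\tau$, without any change in its law.

**Theorem 4.1.** Assume (A1). Let $F$ be a random element of $K(R)$ such that, for every nonempty relatively open set $O\subset K(R)$,

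$$\lim_{n\to\infty}n^{-1}\log\text{Prob}[F\in O\mid\tau=n]=0. \tag{5}$$

Then one can generate $S$, with exactly its prescribed law, from $(\tau,F)$ and independent randomness so that the following holds. For every $\epsilon>0$, there is a constant $t_\epsilon$ such that, a.s.,

$$|S(t)-\tau F(t/\tau)|\le\epsilon t,\qquad\text{for all }t\ge\max\{\tau,t_\epsilon\}. \tag{6}$$

**Proof.** Let $P$ be the law of $S$.

*Step 1. Discretization.* For $m\ge1$, choose a finite $(1/m)$-net $\mathcal N_m\subset K(R)$. Let $\pi_m$ map a path to its nearest net point, with ties broken in a fixed order. Each cell of $\pi_m$ contains a relative neighborhood of its net point. Hence (5) gives

$$p_m(n,f):=\text{Prob}[\tau=n,\ \pi_m(F)=f]=e^{-Rn+o(n)},\qquad f\in\mathcal N_m.$$

By Egorov's theorem, there are events $G_n$ with $P[G_n^c]\le e^{-2Rn}$, on each of which $S(t)/t\to J$ uniformly. Put

$$B_m(n,f)=G_n\cap\{\|S^n-f\|<2/m\}.$$

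By Lemma 3.1(b) and (c), there are integers $1\le n_1<n_2<\cdots$ such that, for $n\ge n_m$, these events have positive probability and

$$\sum_{f\in\mathcal N_m}\frac{p_m(n,f)}{P[B_m(n,f)]}\le n^{-2}, \tag{7}$$

$$1-P\Big[\bigcup_{f\in\mathcal N_m}B_m(n,f)\Big]\le\min_{k\in\{m,m+1\}}\ \min_{f\in\mathcal N_k}p_k(n+1,f). \tag{8}$$

Write $m(n)=m$ when $n_m\le n<n_{m+1}$. Define a label $Z$ by $Z=0$ if $\tau\le n_1$, and $Z=(\tau,\pi_{m(\tau)}(F))$ otherwise. Set

$$p(z)=\text{Prob}[Z=z],\qquad B(0)=G_{n_1},\qquad B(n,f)=B_{m(n)}(n,f).$$

List the labels with $0$ first and then by increasing $n$. Let $A(z)$ be the part of $B(z)$ not covered by the sets of earlier labels. By (8), the sets $A(z)$ partition the path space up to a null set.

For $n\ge n_1$, the set $A(n+1,f)$ is disjoint from the union in (8) with $m=m(n)$. For $n=n_1$, this holds because that union lies in $B(0)$. Thus (7) and (8) yield

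$$P[A(z)]\le p(z)\quad(z\ne0),\qquad \sum_{z\ne0}\frac{p(z)}{P[B(z)]}\le1. \tag{9}$$

*Step 2. Matching.* We couple $Z$ and $S$ so that $S\in B(Z)$ a.s. This is a matching problem of Hall type (see Ref. 16), which (9) allows us to solve directly. For weights $0\le w_z\le p(z)$, $z\neq0$, let

$$h_w=\sum_{z\ne0}w_z\frac{1_{B(z)}}{P[B(z)]},\qquad (\Psi w)_z=p(z)-P[A(z)]+\int_{A(z)}h_w\,dP.$$

By (9), $0\le h_w\le1$ and $0\le(\Psi w)_z\le p(z)$. The map $\Psi$ is monotone, so its iterates from $w=0$ increase. By monotone convergence, their limit $w$ is a fixed point. With $w_0=0$, put

$$g_z=w_z\frac{1_{B(z)}}{P[B(z)]}+(1-h_w)1_{A(z)}.$$

Each $g_z$ is nonnegative and vanishes off $B(z)$, and $\sum_zg_z=1$ a.s. The fixed point equation gives $\int g_z\,dP=p(z)$ for $z\ne0$, and hence also for $z=0$.

Given $(\tau,F)$ with label $z$, draw $S$ from $g_z\,dP/p(z)$. Then $S$ has law $P$, and $S\in B(Z)$ a.s.

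*Step 3. Tracking.* Choose $m\ge2$ with $6/m\le\epsilon$. If $\tau\ge n_m$, then $\|S^\tau-F\|\le3/m$, so that

$$|S(t)-\tau F(t/\tau)|\le3(\tau+t)/m\le\epsilon t,\qquad t\ge\tau.$$

If $\tau<n_m$, then $S$ lies in one of finitely many sets $G_n$. Both $S(t)/t$ and $\tau F(t/\tau)/t$ then tend to $J$ uniformly, which gives (6) for a suitable $t_\epsilon$. □

We next choose the paths to be followed. Call a measurable function $a:[0,\infty)\to[0,R]$ a *profile* if $\int a\le R$. For profiles $a$ and $b$, define

$$Q^{a}(s)=\int_0^sq(a(u))\,du,\qquad Q^{-b}(s)=\int_0^sq(-b(u))\,du,$$

$$K(R;a,b)=\{f\in K(R):Q^{-b}\le f\le Q^a\text{ on }[1,\infty)\}.$$

The set $K(R;a,b)$ is compact and contains $Q^a$ and $Q^{-b}$. Fix a countable $L^1$-dense set $\mathcal A$ of profiles. It does not depend on the design.

A path in $K(R)$ may have short stretches whose cost per unit time far exceeds $R$, and another design may be unable to imitate them. The next lemma shows that such a path can still be bounded, from time $1$ onward, using only levels up to $R$.

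**Lemma 4.1.**

(a) Each $f\in K(R)$ belongs to $K(R;a,b)$ for some profiles $a,b$.

(b) The union of the sets $K(R;a,b)$ over $a,b\in\mathcal A$ is dense in $K(R)$.

**Proof.** By subtracting $Js$, assume that $J=0$. We treat the upper bound, the lower one being symmetric.

(a) Replace $f$ on $[0,1]$ by its chord, and call the result $\tilde f$. By the Jensen inequality and (4), $\tilde f\in K(R)$ and $\tilde f(s)\le q(R)s$ for all $s$. Let $g$ be the least nondecreasing concave majorant of $\tilde f$. Then $g(0)=0$ and $0\le g'\le q(R)$.

The function $g$ is affine on each component of $\{g>\tilde f\}$. On a bounded component, it is a chord of $\tilde f$. On an unbounded one, its slope is $0$, because $\tilde f(s)/s\to0$. Elsewhere, $g'=\tilde f'$ a.e. Another application of the Jensen inequality gives $\int H(g')\le R$. Thus $a=H(g')$ is a profile. Since $q(a)\ge g'$, we have $Q^a\ge g\ge f$ on $[1,\infty)$.

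(b) For $T\ge1$ and $0<\eta<1$, let $f^*(s)=(1-\eta)f(\min\{s,T\})$. This path is in $K(R)$, and it tends to $f$ as $T\to\infty$ and $\eta\to0$.

Take $a_k\in\mathcal A$ converging to $a$ in $L^1$. Then $Q^{a_k}\to Q^a$ uniformly on $[0,T]$. Either $g\equiv0$, or $g\ge g(1)>0$ on $[1,T]$. In both cases, for large $k$,

$$f^*\le(1-\eta)g\le Q^{a_k}\qquad\text{on }[1,T].$$

The bound $f^*\le Q^{a_k}$ persists after $T$, since $Q^{a_k}$ is nondecreasing. □

**Definition 4.1.** The *scheme with target rate $R$* uses one shared random element $(\tau,a,b,v)$ with independent components. The profiles $a$ and $b$ take every value in $\mathcal A$ with positive probability, and $v$ is standard normal. A design with performance $J$ chooses $F$ as follows:

(i) if $J>v+1/\tau$, then $F=Q^a$;

(ii) if $J<v-1/\tau$, then $F=Q^{-b}$;

(iii) otherwise, $F$ is drawn from a fixed law with support $K(R;a,b)$.

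The design then generates its trajectory by Theorem 4.1.

Thus the designs above the threshold $v$ move up and those below it move down. This leaves room for a design near $v$ to make the irregular excursions that its law requires.

Condition (5) is satisfied. By Lemma 4.1(b), $O$ meets some $K(R;a,b)$ with $a,b\in\mathcal A$, and case (iii) has conditional probability of order $1/n$ given $\tau=n$. Note that no design uses any information about the others.

**Theorem 4.2.** Let two designs with $J_i>J_j$ satisfy (A1) and be generated by the scheme with target rate $R$.

(a) If $R<\rho_{ij}$, there is a constant $t_0$ such that, a.s.,

$$S_i(t)>S_j(t),\qquad\text{for all }t\ge\max\{\tau,t_0\}.$$

In particular, for integers $n\ge t_0$,

$$\text{Prob}[S_i(t)\le S_j(t)\text{ for some }t\ge n]\le e^{-Rn}.$$

(b) If $R=\rho_{ij}$, then for every $\beta>1$ there is a constant $t_0$ such that, a.s., $S_i(t)>S_j(t)$ for all $t\ge\max\{\beta\tau,t_0\}$.

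**Proof.** Put $\beta=1$ in case (a). We first find $d>0$ such that, for all profiles and all $s\ge\beta$,

$$Q_i^a(s)-Q_j^a(s)\ge ds,\qquad Q_i^{-b}(s)-Q_j^{-b}(s)\ge ds. \tag{10}$$

In case (a), take $d=\min_{|r|\le R}(q_i(r)-q_j(r))$.

In case (b), choose $1<\beta'<\beta$. We have $q_i-q_j\ge0$ on $[-R,R]$, and $q_i-q_j\ge d'>0$ on $[-R/\beta',R/\beta']$. A profile exceeds $R/\beta'$ on a set of measure at most $\beta'$. Both differences in (10) are therefore at least $d'(s-\beta')$, and we may take $d=d'(1-\beta'/\beta)$.

Suppose that $\tau>2/(J_i-J_j)$. Then design $i$ is in case (i), or design $j$ is in case (ii). For every design, $Q^{-b}\le F\le Q^a$ on $[1,\infty)$. Hence (10) gives $F_i(s)-F_j(s)\ge ds$ for $s\ge\beta$. Applying (6) to both designs with $\epsilon=d/3$ proves the claim.

If $\tau\le2/(J_i-J_j)$, then (6) and Lemma 3.1(a) show that $L_i(t)\to J_i$ and $L_j(t)\to J_j$ uniformly. The claim follows after increasing $t_0$. □

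**Corollary 4.1.** Assume (A1), and let $M=1$. Put $\rho=\min_{j>1}\rho_{1j}$ and $\bar\rho=\min_{j>1}\bar\rho_{1j}$. For every finite $R\le\rho$, the scheme with target rate $R$ has rate at least $R$. No rate above $\bar\rho$ is possible, even if a new coupling is chosen for each $t$. In particular, if $\rho=\bar\rho$, then

$$\alpha^*=\rho,$$

and this value is attained when it is finite.

**Proof.** Combine Theorem 4.2 with a union bound over $j$, letting $\beta\downarrow1$. The converse is Proposition 3.1(a). □

When $M\ge2$, different good designs may hold the lead at different times. For real $\delta$, let $\rho_M(\delta)$ be the supremum of the numbers $R>0$ with the following property, or $0$ if there are none.

**(P)** For every $k$ and every $f\in K_k(R)$, there are paths $f_l\in K_l(R)$, $1\le l\le N$, with $f_k=f$ and

$$\max_{i\le M}f_i(s)-\max_{j>M}f_j(s)\ge\delta s,\qquad s\ge1.$$

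This is a version for paths, and for $N$ marginals, of the principle in Ref. 7 that a rare outcome must be matched with outcomes that are no rarer. We also write $\rho_{ij}^+=\inf\{r>0:q_i(r)\le q_j(r)\}$.

**Theorem 4.3.** Assume (A1).

(a) For every $M$, $\ \rho_M(0+)\le\alpha^*\le\rho_M(0)$.

(b) If $M\ge2$, then $\alpha^*\ge\min_{j>M}\max_{i\le M}\rho^+_{ij}$. Equality holds if $q_i<q_j$ on $(\rho_{ij}^+,\infty)$ for all $i\le M<j$.

**Proof.** (a) Suppose that (P) holds for $R$ and some $\delta>0$. For each $k$, take a dense sequence in $K_k(R)$ and complete each of its members to an $N$-tuple as in (P). Draw $(F_1,\dots,F_N)$ from this countable list, independently of $\tau$, giving every tuple positive probability. Each $F_k$ satisfies (5). Theorem 4.1, with $\epsilon=\delta/3$, gives $I_{M,N}(t)=1$ for $t\ge\max\{\tau,t_0\}$. Thus $\alpha^*\ge R$.

Conversely, let a coupling have rate greater than $R$, and fix $f\in K_k(R)$ and $\epsilon>0$. By Lemma 3.1(b) and (c), for large $n$ the following three events have a common point:

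* $\|S_k^n-f\|<\epsilon$;
* $\text{dist}(S_l^n,K_l(R))<\epsilon$ for every $l$;
* $I_{M,N}(t)=1$ for every integer $t\ge n$.

Hence there are $f_l\in K_l(R)$, with $f_k=f$, such that

$$\max_{i\le M}f_i(s)-\max_{j>M}f_j(s)\ge-2\epsilon(1+s),\qquad s=1,\,1+1/n,\,1+2/n,\dots.$$

Let $\epsilon\to0$ and $n\to\infty$. By compactness, a limit of these tuples verifies (P) with $\delta=0$.

(b) Let $R$ be less than the stated bound. We verify (P) with some $\delta>0$. If $k$ is good, give every other design its line $J_ls$. Another good design then leads all bad ones by at least $(J_M-J_{M+1})s$.

If $k$ is bad, Lemma 4.1(a) gives $f\le Q_k^a$ on $[1,\infty)$. Choose a good $i$ with $\rho^+_{ik}>R$, put $f_i=Q_i^a$, and give the remaining designs their lines. Then $f_i$ leads $f$ by at least $s\min_{[0,R]}(q_i-q_k)$, and it leads the other bad designs by at least $(J_M-J_{M+1})s$.

Part (a) now gives the inequality. The equality follows from Proposition 3.1(a). □

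**Remark 4.1.** Adding $c$ to the performance of every good design replaces $\rho_M(\delta)$ by $\rho_M(\delta-c)$. Since $\rho_M$ is monotone, the bounds in (a) coincide for all but countably many $c$. The proof of (b) also shows that, for $M\ge2$, downward deviations of a good design impose no constraint, because another good design can always cover for it.

## 5. Averaging i.i.d. Random Variables

In this section, each design has i.i.d. outputs with everywhere finite moment generating function.

First take $N=2$ and $M=1$. Under CRN, the output pairs are independent copies of $(X,Y)$, where $X$ and $Y$ are obtained by inversion from one uniform variable. Put $D=Y-X$, so that $E[D]<0$. If $D\le0$ a.s., the two laws are stochastically ordered and CRN never err. Otherwise, the rate function $H_D$ is finite and continuous near $0$. By Cramér's theorem, the rate of CRN is then

$$\alpha_c=H_D(0)=-\log E[e^{\sigma D}],\qquad\text{for some }\sigma>0.$$

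Call a coupling *nonanticipating* if the outputs $(X_t,Y_t)$ are adapted to a filtration $\{\mathcal G_t\}$ and each of $X_t,Y_t$ has its prescribed law given $\mathcal G_{t-1}$. This allows the joint law at each step to be chosen in view of the entire past.

**Theorem 5.1.** Assume that $\text{Prob}[D>0]>0$.

(a) Every nonanticipating coupling has rate at most $\alpha_c$.

(b) We have $\alpha_c\le\rho_{12}$, with equality if and only if one of $X,Y$ is a nondecreasing affine function of the other. In every other case, the scheme with a finite target rate $R\in(\alpha_c,\rho_{12}]$ is strictly faster than CRN.

**Proof.** (a) Let $\Lambda_t$ be the log moment generating function of $D_t=Y_t-X_t$ given $\mathcal G_{t-1}$, and let $H_t$ be its Legendre transform. For $\lambda\ge0$, inversion minimizes $E[e^{\lambda Y}e^{-\lambda X}]$ among all pairs with the given marginals, by the Hoeffding–Fréchet inequality (Ref. 17). Therefore $H_t(x)\le H_D(x)$ for $x\ge0$.

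Fix $\epsilon>0$ with $H_D(2\epsilon)<\infty$. The conditional mean of $D_t$ is negative and $H_t(2\epsilon)<\infty$, so there is a predictable $\lambda_t>0$ with $\Lambda_t'(\lambda_t)=\epsilon$. It is bounded, because

$$H_D(2\epsilon)\ge2\epsilon\lambda_t-\Lambda_t(\lambda_t)=\epsilon\lambda_t+H_t(\epsilon)\ge\epsilon\lambda_t.$$

Define $\tilde P$ on $\mathcal G_n$ by the density $e^{\Gamma_n}$, where $\Gamma_n=\sum_{t\le n}(\lambda_tD_t-\Lambda_t(\lambda_t))$. Under $\tilde P$, the conditional mean of $D_t$ is $\epsilon$, and that of $\Gamma_t-\Gamma_{t-1}$ is $H_t(\epsilon)\le H_D(\epsilon)$. The conditional variances are bounded by a constant, since $\lambda_t$ is bounded, $\Lambda_t(\lambda_t)\ge\lambda_tE[D]$, and the prescribed marginals have all exponential moments. By the Chebyshev inequality,

$$\tilde P\Big[\sum_{t\le n}D_t>0,\ \Gamma_n\le n(H_D(\epsilon)+\epsilon)\Big]\to1.$$

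For large $n$, the error probability is thus at least $\frac12e^{-n(H_D(\epsilon)+\epsilon)}$. Let $\epsilon\to0$.

(b) If one variable is a nondecreasing affine function of the other, CRN couple the two sample means by inversion. Proposition 3.1(b) then gives $\alpha_c\ge\rho_{12}$.

It remains to prove that $\alpha_c\le\rho_{12}$ and that equality forces such a relation. We may assume that $\rho=\rho_{12}$ is finite. After replacing $(X,Y)$ by $(-Y,-X)$ if necessary, which leaves $D$ unchanged, we have $q_1(\rho)=q_2(\rho)$.

For $\lambda>0$, define $\mu$ by $1/\mu=1/\lambda+1/\sigma$. The Hölder inequality, applied to $e^{\mu Y}=e^{\mu X}e^{\mu D}$, and (1) give

$$q_2(\rho)\le\frac{\rho+\Lambda_Y(\mu)}{\mu}\le\frac{\rho+\Lambda_X(\lambda)}{\lambda}+\frac{\rho-\alpha_c}{\sigma}. \tag{11}$$

Taking the infimum over $\lambda$ yields $\alpha_c\le\rho$.

Suppose that $\alpha_c=\rho$. If the infimum is attained at some $\lambda$, the Hölder inequality in (11) is an equality. Then $\sigma D-\lambda X$ is constant, so $Y$ is an increasing affine function of $X$.

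Otherwise, the infimum is the limit as $\lambda\to\infty$, so $q_1(\rho)=x^*:=\operatorname{ess\,sup}X$. If $X$ were not constant, we would have $\Lambda_Y(\sigma)<\sigma x^*-\alpha_c$. By (1), this would give $q_2(\rho)<x^*$, a contradiction. Hence $X$ is constant, and so is an affine function of $Y$ with slope $0$. □

**Example 5.1.** Let $X$ be normal with mean $\delta>0$ and variance $1$, and let $Y=\pm1$ with equal probabilities. On $[-1,1]$, we have $H_2(z)=z^2/2+z^4/12+\cdots$, with positive coefficients. The level curves do not meet for $r>0$. For small $\delta$, they cross at $r=-H_2(z)$, where $z>0$ solves

$$\sqrt{2H_2(z)}-z=\delta.$$

The left side is strictly increasing and is asymptotic to $z^3/12$ as $z\to0$. Also, $\text{Var}[D]=2-2\sqrt{2/\pi}$. Consequently, as $\delta\to0$,

$$\alpha^*\sim\tfrac12(12\delta)^{2/3},\qquad \alpha_c\sim\frac{\delta^2}{4-4\sqrt{2/\pi}}.$$

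The best coupling thus changes the order of the rate in the performance gap from $\delta^2$ to $\delta^{2/3}$.

At a fixed time, inversion gives every pair its rate $\rho_{ij}$ simultaneously. One might therefore hope to remove the target rate from Definition 4.1, perhaps at the cost of a constant factor as in Ref. 12. This is impossible. Let $\alpha_{ij}$ denote the rate of $\text{Prob}[S_i(t)<S_j(t)]$. Below, we use the fact that $\text{Prob}[X=x]\ge e^{-r}$ implies $q(r)\ge x$.

**Theorem 5.2.** For every integer $\kappa\ge1$, there are three i.i.d. designs, each taking at most three values, such that under every coupling some pair has a finite rate $\alpha_{ij}\le\rho_{ij}/\kappa$.

**Proof.** Let $\ell=12\kappa$. The output of design 3 is $\ell^4$ with probability $e^{-\ell^4}$ and $0$ otherwise. Design 2 has the same law shifted by $\ell^2$. The output of design 1 is $\ell^2+2+W$, where

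$$W=\begin{cases}\ell^2,&\text{w.p. }e^{-\ell^2},\\ \ell^3,&\text{w.p. }e^{-\ell^3-\ell^2},\\0,&\text{otherwise.}\end{cases}$$

Taking $\lambda=1$ in (1) gives $q_3(r)\le r+1$ for $r\ge0$. Also, $q_2=q_3+\ell^2$ and $q_1\ge\ell^2+2$ everywhere. By concavity,

$$q_1(r)\ge\ell^2+2+r\ \text{ on }[0,\ell^2],\qquad q_1(r)\ge\ell^2+2+\frac{r\ell}{\ell+1}\ge r+2\ \text{ on }[0,\ell^3].$$

Hence $\rho_{12}\ge\ell^2$, $\rho_{13}\ge\ell^3$, and $\rho_{23}=\infty$.

Suppose that a coupling has $\alpha_{12}>\ell^2/\kappa$, $\alpha_{13}>\ell^3/\kappa$, and $\alpha_{23}>\ell^4$. Put

$$c=\ell^4n,\qquad t_1=\kappa\ell n,\qquad t_2=\kappa\ell^2n.$$

The event $S_3(n)=c$ has probability $e^{-c}$. Each of the events $S_2(n)<S_3(n)$, $S_1(t_1)<S_3(t_1)$, and $S_1(t_2)<S_2(t_2)$ has probability $o(e^{-c})$. For large $n$, it follows that, with probability at least $e^{-c}/2$,

$$S_1(t_1)\ge c,\qquad S_1(t_2)\ge c+\ell^2(t_2-n). \tag{12}$$

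Let $V$ be the sum of the first $t_2$ values of $W$, and let $V'$ be the sum of those equal to $\ell^3$. Then (12) implies

$$V\ge c-\ell^2n-2t_2,\qquad V'\ge c-(2\ell^2+2)t_1\ge c/2.$$

On the other hand, $E[e^{V+V'/\ell}]\le3^{t_2}\le e^{2t_2}$. By the Chernoff bound, the probability of (12) is at most

$$\exp\big(-c+\ell^2n+4t_2-c/(2\ell)\big)=e^{-c}e^{(1-2\kappa)\ell^2n}=o(e^{-c}),$$

which is a contradiction. □

By Corollary 4.1, knowing $t$ in advance does not improve the rate when $M=1$ and there is no tangency. This fails as soon as $M=2$.

**Theorem 5.3.** There are three i.i.d. designs, each taking at most three values, with the following properties. Couplings chosen separately for each $t$ make $\text{Prob}[I_{2,3}(t)=0]$ decay faster than every exponential, but every single coupling has rate at most $41$.

**Proof.** Design 1 has the constant output $2.1$. Design 2 has output $0.1+W$, where $W=2$ with probability $e^{-20}$, $W=3$ with probability $e^{-40}$, and $W=0$ otherwise. Design 3 has output $3$ with probability $e^{-40}$, and otherwise $\pm1$ with equal probabilities.

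Taking $\lambda=20$ in (1) gives $q_3(r)\le\min\{3,\,1.05+r/20\}$ for $r\ge0$. Hence $q_3(r)<q_1(r)$ for all $r\le20$. For $r\ge20$, concavity gives

$$q_2(r)\ge\min\{3.1,\,1.1+r/20\}>q_3(r).$$

Proposition 3.1(b) therefore applies with every $R$, which proves the first claim.

Now fix a coupling. With probability at least $e^{-80n}3^{-n}$, the first $2n$ outputs of design 3 equal $3$ and the next $n$ equal $1$. Design 3 then leads design 1 at times $2n$ and $3n$. To avoid an error at both times, we need

$$S_2(2n)\ge6n,\qquad S_2(3n)\ge7n. \tag{13}$$

Let $V$ be the sum of the first $3n$ values of $W$, and let $V'$ be the number of them equal to $3$. Then (13) implies $V\ge6.7n$ and $V'\ge1.8n$. Since $E[e^{10(V+V')}]\le3^{3n}$, the probability of (13) is at most $3^{3n}e^{-85n}$. This is $o(e^{-80n}3^{-n})$, because $3^4<e^5$. Thus, for large $n$,

$$\text{Prob}[I_{2,3}(2n)=0]+\text{Prob}[I_{2,3}(3n)=0]\ge e^{-82n},$$

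and so $\alpha\le41$. □

## 6. Conclusions

Under Assumption (A1), and outside exceptional boundary cases, we have identified the best convergence rate of the indicator process over all couplings. For selecting the best design, it is the level of the first crossing between its level curve and that of another design, and it can be reached, when finite, without knowing the simulation time. For two i.i.d. designs, any improvement on CRN requires anticipation.

Three questions remain open.

(i) The constant $t_0$ in Theorem 4.2 is not explicit. A quantitative version would show how long a run must be before the improved rate is felt.

(ii) Assumption (A1) is not guaranteed by the regenerative assumptions of Ref. 1, under which a single cycle can occupy a fixed fraction of the run at a finite exponential cost. The best rate in that generality is not determined here.

(iii) The scheme requires the law of each design. It would be useful to know how much of the gain can be recovered from a simulator alone, for example by generating batches of runs and matching them by rank.
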